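# CONVERGENCE OF HYBRID MONTE CARLO WITH FIXED PARAMETERS FOR SINGULAR AND UNBOUNDED POTENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cancès, Legoll and Stoltz proved a Law of Large Numbers for Hybrid Monte Carlo when the potential is bounded from above and the force is globally Lipschitz. We remove both conditions. Our potentials are bounded from below, have a locally Lipschitz gradient on a connected open set, and tend to $+\infty$ at its boundary. On a $d$-dimensional torus, the scheme based on the exact flow converges from almost every starting point, for every such potential and every integration time. The Verlet scheme does so for every time step and every number of steps, provided the singular set has zero $(d-2)$-dimensional Hausdorff measure. In the whole space, we prove convergence from almost every starting point under one-sided growth conditions (and, for Verlet, a singular set of zero $(d-1)$-dimensional measure). The Verlet condition is optimal among isotropic quadratic bounds. For Lennard-Jones particles in a periodic box, without cutoff, both schemes converge from every collision-free configuration, whatever the parameters. Convergence holds for empirical averages and in total variation. No rate is obtained.

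**Mathematics Subject Classification.** 65C05, 65C40, 60J05, 82B80.

**Keywords and phrases.** Hybrid Monte Carlo, ergodicity, singular potentials, resonances.

&nbsp;

Equilibrium properties of a molecular system at inverse temperature $\beta>0$ are averages with respect to the probability measure

$$d\pi(q)=Z^{-1}e^{-\beta V(q)}\,dq \tag{1}$$

on the position space $\mathcal M$. We take $\mathcal M=\mathbb R^d/\Lambda$, where $\Lambda$ is a discrete subgroup of $\mathbb R^d$. This includes the whole space and, when $\Lambda$ has rank $d$, the tori used for periodic boundary conditions. The mass matrix is reduced to the identity by a linear change of variables.

Interatomic potentials usually become infinite when two atoms meet. The following assumption, which is in force throughout, allows for this.

**(H)** *The function $V:\mathcal M\to[0,+\infty]$ is continuous and $e^{-\beta V}$ is integrable. The open set $\Omega=\{V<+\infty\}$ is nonempty and connected, and $V$ is $C^1$ on $\Omega$ with a locally Lipschitz gradient.*

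The lower bound $0$ is only a normalization. We call $\Gamma=\mathcal M\setminus\Omega$ the *singular set*, and write $\mathcal H^s$ for the $s$-dimensional Hausdorff measure.

The Hybrid Monte Carlo (HMC) method [5] samples (1) by drawing a Gaussian momentum and following the Hamiltonian dynamics, either exactly for a time $\tau$, or by $k$ Verlet steps of size $h$. Let $(q^n)$ be the resulting Markov chain and $K$ its transition kernel. For a starting point $q$, we ask two questions.

- **Question 1.** Does $\frac1n\sum_{i<n}A(q^i)$ tend almost surely to $\pi(A)$, for each real-valued $\pi$-integrable observable $A$?
- **Question 2.** Does the total variation norm $\|K^n(q,\cdot)-\pi\|$ tend to zero?

When both answers are positive, we say that the chain *converges from $q$*. This can fail: for a harmonic oscillator integrated over half a period, the chain alternates between $q$ and $-q$. Such resonances were pointed out by Mackenzie [14]. They can be avoided by randomizing the length of the trajectories [3, 4, 12, 14]. Our subject is the original method, in which the parameters are fixed.

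For this method, Schütte [15] answered Question 1 under mixing and invertibility conditions on the flow. Ghosh, Lu and Nowicki [9] obtained convergence of densities under a covering condition, also on the flow. Cancès, Legoll and Stoltz [4, Thms. 7 and 9] gave conditions on the potential itself: they proved the Law of Large Numbers from almost every point, for both schemes and all parameters, when $V$ is bounded from above and $\nabla V$ is globally Lipschitz. Since $e^{-\beta V}$ must be integrable, this corresponds here to a torus with $\Gamma=\emptyset$. They also mention a special construction for a singular central potential.

The closest later results concern the Verlet scheme on $\mathbb R^d$, again with a globally Lipschitz force. Durmus, Moulines and Saksman [7] treat all parameters when $|\nabla V(q)|\le C(1+|q|^a)$ with $a<1$, and short trajectories otherwise. Durmus, Gruffaz, Kailas, Saksman and Vihola [6, Sect. 6] sharpen the restriction on the step, and treat perturbations of Gaussian measures for almost every step. Under further conditions, convergence rates are available [2, 7, 12]. The results of [4, 6, 7] exclude both the Lennard-Jones potential and the potential $|q|^4$. For Langevin dynamics, in contrast, ergodicity with singular interactions is known [11, 13].

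This article proves convergence for such potentials with no exceptional values of the parameters. Table 1 lists the results. Theorems 1 and 3 contain Theorems 7 and 9 of [4].

TABLE 1. Convergence results under (H). Conditions (A) and (B) are upper bounds on $V$ in terms of $q$ and $\nabla V$, stated in Sections 3.2 and 4.3.

| Scheme | Further assumptions | Parameters | Starting points | Result |
|---|---|---|---|---|
| Exact | $\Omega$ of finite volume (automatic on a torus) | all $\tau$ | almost all | Thm. 1 |
| Exact | (A) | those in (A) | almost all | Thm. 2 |
| Verlet | torus, $\mathcal H^{d-2}(\Gamma)=0$ | all $h,k$ | almost all | Thm. 3 |
| Verlet | (B), $\mathcal H^{d-1}(\Gamma)=0$ | those in (B) | almost all | Thm. 4 |
| Both | periodic analytic pair potentials with a repulsive core as in (15) | all | all of $\Omega$ | Thm. 6 |

The proof in [4] joins any two positions by a path of least action, which requires the action to be bounded from below. This is false for the Lennard-Jones potential. We use only the stationarity of the action. Convergence can fail only if, at some position, changing the momentum in a certain direction has no effect on the final position. The action is then constant along lines of momenta, and this is contradicted by the behavior of fast trajectories.

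Section 1 describes the schemes and Section 2 gives a convergence criterion. The criterion is checked for the exact flow in Section 3 and for the Verlet flow in Section 4. Section 5 deals with arbitrary starting points and with particle systems.

## 1. THE HYBRID MONTE CARLO SCHEMES

### 1.1. Presentation of the method

Let $H(q,p)=V(q)+|p|^2/2$. We regard $V$ as a $\Lambda$-periodic function on $\mathbb R^d$, and denote by $\tilde\Omega$ and $\tilde\Gamma$ the preimages of $\Omega$ and $\Gamma$. Trajectories are computed in $\mathbb R^d$, and the states of the chain are their end points modulo $\Lambda$. Each scheme is given by a map $\Psi=(Q,P)$ on an open set $U\subset\Omega\times\mathbb R^d$.

*Exact flow.* Let $x(t)$ solve $\ddot x=-\nabla V(x)$ with $x(0)=q$ and $\dot x(0)=p$. By conservation of energy, $x$ remains in a compact subset of $\tilde\Omega$ on bounded time intervals. It is therefore defined for all times. We set $U=\Omega\times\mathbb R^d$ and $\Psi(q,p)=(x(\tau),\dot x(\tau))$.

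*Verlet flow.* Set $x_0=q$, $x_1=q+hp-\frac{h^2}{2}\nabla V(q)$, and

$$x_{j+1}=2x_j-x_{j-1}-h^2\nabla V(x_j),\qquad 1\le j\le k-1. \tag{2}$$

Here $U$ is the set of initial data for which $x_1,\dots,x_k\in\tilde\Omega$, and

$$Q=x_k,\qquad P=\frac{x_k-x_{k-1}}{h}-\frac h2\nabla V(x_k).$$

Given $q^n$, the algorithm draws an independent momentum $p^n\sim\mathcal N(0,\beta^{-1}\mathrm{Id})$. If $(q^n,p^n)\in U$, it moves to $Q(q^n,p^n)$ with probability $\alpha(q^n,p^n)$, where

$$\alpha=\min\big(1,e^{-\beta(H\circ\Psi-H)}\big)>0.$$

In all other cases $q^{n+1}=q^n$. We write $U_q=\{p:(q,p)\in U\}$.

### 1.2. The action

For the two flows respectively, the action of the trajectory issued from $(q,p)\in U$ is

$$S=\int_0^\tau\Big(\frac{|\dot x|^2}{2}-V(x)\Big)dt,\qquad S=\sum_{j=0}^{k-1}\Big(\frac{|x_{j+1}-x_j|^2}{2h}-h\,\frac{V(x_j)+V(x_{j+1})}{2}\Big).$$

The next lemma is classical. We check that it holds with the regularity in (H).

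**Lemma 1** (first variation). *The map $(q,p)\mapsto(Q,-P)$ is a locally Lipschitz involution of $U$. For $z=(q,p)\in U$ and $z'=(q',p')\to z$,*

$$S(z')-S(z)=P(z)\cdot\big(Q(z')-Q(z)\big)-p\cdot(q'-q)+o(|z'-z|). \tag{3}$$

*The differential of $\Psi$ is symplectic almost everywhere, $\Psi$ preserves the Lebesgue measure, and $K$ is reversible with respect to $\pi$.*

*Proof.* Both dynamics are time reversible. Their trajectories are locally Lipschitz functions of $z$; for the exact flow this holds in $C^1([0,\tau])$, by Gronwall's lemma. The action is a differentiable functional of the path. At a trajectory, the equations of motion reduce its differential to the two boundary terms. This gives (3).

Thus $dS=P\cdot dQ-p\cdot dq$ almost everywhere, and all these functions are locally Lipschitz. Taking the exterior derivative in the sense of distributions gives $dP\wedge dQ=dp\wedge dq$. In particular $\det D\Psi=1$ almost everywhere, and the injective map $\Psi$ preserves the Lebesgue measure by the area formula. Reversibility follows because $\alpha e^{-\beta H}$ is invariant under the involution. □

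## 2. A CONVERGENCE CRITERION

The arguments of this section apply to both schemes.

### 2.1. Resonant positions

**Definition 1.** Let $q\in\Omega$ and let $\theta$ be a unit vector. The pair $(q,\theta)$ is *resonant* if $Q(q,\cdot)$ is constant on each segment that is parallel to $\theta$ and contained in $U_q$. We denote by $\mathcal D$ the set of positions $q$ which belong to a resonant pair.

In particular, $q\in\mathcal D$ if $U_q$ is empty. Since $U$ is open and $Q$ is continuous, the set of resonant pairs is closed in $\Omega\times\mathbb S^{d-1}$. Hence $\mathcal D$ is closed in $\Omega$. Formula (3) has the following consequence:

$$(q,\theta)\text{ resonant}\ \Longrightarrow\ S(q,\cdot)\text{ is constant on each segment of }U_q\text{ parallel to }\theta. \tag{4}$$

**Lemma 2** (invariant functions). *Let $f\in L^2(\pi)$ and $\sigma\in\{-1,1\}$ satisfy $f(q)=\sigma f(Q(q,p))$ for almost every $(q,p)\in U$. Then each point of $\Omega\setminus\mathcal D$ has a neighborhood on which $f$ is almost everywhere constant.*

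*Proof.* Fix $q_0\in\Omega\setminus\mathcal D$. For $g\in C^\infty(\mathcal M)$ and $\psi\in C_c^\infty(U_{q_0})$, set $G=g\circ Q$ and

$$X(q)=-\int G(q,p)\nabla\psi(p)\,dp=\int\psi(p)\nabla_pG(q,p)\,dp.$$

The first expression shows that $X$ is a Lipschitz vector field on a small ball $O$ around $q_0$, chosen so that $\overline O\times\operatorname{supp}\psi\subset U$.

Let $\chi$ be Lipschitz with compact support in $O$, and put $\varphi(q,p)=\chi(q)\psi(p)$. With $\{\varphi,G\}=\nabla_q\varphi\cdot\nabla_pG-\nabla_p\varphi\cdot\nabla_qG$, we have

$$\operatorname{div}(\chi X)=\int\{\varphi,G\}\,dp\qquad\text{a.e.}$$

The function $\tilde\varphi=\varphi\circ\Psi^{-1}$, extended by zero, is Lipschitz and compactly supported. Lemma 1 gives $\{\varphi,G\}=\{\tilde\varphi,g\}\circ\Psi$ almost everywhere. Changing variables, and then integrating first in $P$, we obtain

$$\int f\operatorname{div}(\chi X)\,dq=-\sigma\iint f(Q)\,\nabla g(Q)\cdot\nabla_P\tilde\varphi(Q,P)\,dP\,dQ=0. \tag{5}$$

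As $g$ and $\psi$ vary, the vectors $X(q_0)$ span $\mathbb R^d$. Indeed, suppose that a unit vector $\theta$ is orthogonal to all of them. Then, for every $g$, the continuous function $g(Q(q_0,\cdot))$ has zero distributional derivative along $\theta$ in $U_{q_0}$. The pair $(q_0,\theta)$ would be resonant.

We may therefore choose $d$ such fields $X_1,\dots,X_d$ which are linearly independent on a smaller ball. Every smooth vector field $Y$ compactly supported in that ball has the form $\sum_i\chi_iX_i$, with Lipschitz compactly supported coefficients. By (5), $\int f\operatorname{div}Y=0$. Thus $f$ is constant on the ball. □

**Lemma 3** (absolutely continuous component). *Assume that $\mathcal D$ has zero Lebesgue measure. There is a sub-Markov kernel $K_{\rm ac}\le K^d$ such that $K_{\rm ac}(q,\cdot)\ll\pi$ for every $q$, and $K_{\rm ac}(q,\Omega)>0$ on a set of positive measure.*

*Proof.* Let $U^0$ be the subset of $U$ where $\Psi$ has a symplectic differential. Start the chain from $\pi$. By stationarity and Fubini's theorem, almost surely each $q^j$ lies outside $\mathcal D$ and the section $U^0_{q^j}$ has full measure in $U_{q^j}$.

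Let $E_j$ be the event that, for all $i<j$, the point $(q^i,p^i)$ lies in $U^0$ and its proposal is accepted. On $E_j$, the position $q^j$ is obtained by composing $Q$ a total of $j$ times. For fixed $q^0$, this composition is a locally Lipschitz function of $(p^0,\dots,p^{j-1})$, and it is differentiable at the momenta drawn. Let $W_j\subset\mathbb R^d$ be the range of its differential, with $W_0=\{0\}$. On $E_{j+1}$,

$$W_{j+1}=Q_qW_j+\operatorname{Ran}Q_p,$$

where $Q_q$ and $Q_p$ are the partial differentials at $(q^j,p^j)$.

If $\xi\in W_{j+1}^\perp$, then $Q_p^T\xi=0$ and $\eta=Q_q^T\xi$ belongs to $W_j^\perp$. The formula for the inverse of a symplectic matrix gives

$$(D\Psi)^{-1}(0,\xi)=(-Q_p^T\xi,\,Q_q^T\xi)=(0,\eta).$$

Hence $Q_p\eta=0$, and the map $\xi\mapsto\eta$ is injective. It follows that

$$\dim W_{j+1}^\perp\le\dim\big(W_j^\perp\cap\ker Q_p\big). \tag{6}$$

Now condition on the history up to $q^j$, within $E_j$. If $W_j^\perp$ contains a unit vector $\theta$, then $Q_p\theta\ne0$ for a set of momenta of positive measure, because $(q^j,\theta)$ is not resonant. With positive conditional probability, $E_{j+1}$ then occurs and $\dim W_{j+1}>\dim W_j$. If $W_j=\mathbb R^d$, then $E_{j+1}$ still has positive conditional probability, since $U_{q^j}\neq\emptyset$, and (6) gives $W_{j+1}=\mathbb R^d$.

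The event $E=E_d\cap\{W_d=\mathbb R^d\}$ thus has positive probability. Set

$$K_{\rm ac}(q,B)=\mathbb P_q(E,\ q^d\in B).$$

By the coarea formula, the points where a locally Lipschitz map has a surjective differential and takes its value in a given null set form a null set. Therefore $K_{\rm ac}(q,\cdot)\ll\pi$. □

### 2.2. Convergence of the densities and of the averages

**Proposition 1.** *Assume that*

$$\mathcal D\text{ has zero Lebesgue measure and }\Omega\setminus\mathcal D\text{ is connected.} \tag{7}$$

*Then the chain converges from almost every $q\in\Omega$. Moreover, it converges from any $q$ such that the mass of the part of $K^n(q,\cdot)$ singular with respect to $\pi$ has infimum zero over $n$.*

*Proof.* The operator $K$ is a self-adjoint contraction of $L^2(\pi)$. If $Kf=\sigma f$ with $\sigma=\pm1$, the stationary chain satisfies

$$\mathbb E\big(f(q^0)-\sigma f(q^1)\big)^2=2\|f\|^2-2\sigma\langle f,Kf\rangle=0.$$

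Since $\alpha>0$ on $U$, Lemma 2 applies, and (7) shows that $f$ is constant. So $1$ is a simple eigenvalue and $-1$ is not an eigenvalue. By the spectral theorem, $K^nf\to\pi(f)$ for all $f\in L^2(\pi)$. Reversibility and the density of $L^2(\pi)$ in $L^1(\pi)$ then give $\|\nu K^n-\pi\|\to0$ for every probability measure $\nu\ll\pi$. If $s_m(q)$ is the singular mass of $K^m(q,\cdot)$, we deduce that

$$\limsup_{n\to\infty}\|K^n(q,\cdot)-\pi\|\le2\inf_m s_m(q). \tag{8}$$

We show that the right-hand side vanishes almost everywhere. Put $R=K^d-K_{\rm ac}$. As $K$ preserves absolute continuity with respect to $\pi$, we have $s_{dm}\le R^m\mathbf 1$. The functions $R^m\mathbf 1$ decrease to a limit $\rho$, which satisfies

$$\rho=R\rho=K^d\rho-K_{\rm ac}\rho.$$

Integrating against $\pi$ shows that $K_{\rm ac}\rho=0$ and $K^d\rho=\rho$ almost everywhere. The second identity makes $\rho$ almost everywhere constant. By the first identity and Lemma 3, this constant is zero.

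It remains to answer Question 1 at the points where Question 2 has a positive answer. Let $u(q)$ be the probability, starting from $q$, that the averages of $A$ tend to $\pi(A)$. The stationary chain is ergodic, so $u=1$ almost everywhere by Birkhoff's theorem. The Markov property gives $u=K^nu$ everywhere. Hence $u(q)=1$ whenever $K^n(q,\cdot)\to\pi$ in total variation. □

## 3. THE EXACT FLOW

### 3.1. Position spaces of finite volume

We check (7) by comparing two estimates. A fast trajectory leaving a resonant position must store a fixed fraction of its energy as potential energy. In finite volume, few fast trajectories can do so.

**Lemma 4** (resonant trajectories). *If $(q,\theta)$ is resonant, the trajectory issued from $(q,p)$ satisfies*

$$\int_0^\tau V(x(t))\,dt\ge\frac\tau4\,(p\cdot\theta)^2.$$

*Proof.* Conservation of energy gives $S=\tau H-2\int_0^\tau V(x(t))\,dt$. Let $p'=p-(p\cdot\theta)\theta$. By (4) and $V\ge0$,

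$$S(q,p)=S(q,p')\le\tau H(q,p')=\tau H(q,p)-\frac\tau2(p\cdot\theta)^2.\qquad\square$$

**Lemma 5** (typical fast trajectories). *Assume that $\Omega$ has finite volume, and fix $a,c,T>0$. As $\lambda\to\infty$, the set of initial data such that*

$$H(q,p)\le a\lambda^2,\qquad\int_0^TV(x(t))\,dt\ge c\lambda^2$$

*has Lebesgue measure $o(\lambda^d)$.*

*Proof.* The flow preserves $H$ and the Lebesgue measure. By Markov's inequality, the measure of the set is at most

$$\frac{T}{c\lambda^2}\iint_{\{H\le a\lambda^2\}}V(q)\,dq\,dp\le C\lambda^d\int_\Omega\frac{V}{\lambda^2}\mathbf 1_{\{V\le a\lambda^2\}}\,dq.$$

The last integral tends to zero by dominated convergence. □

**Lemma 6** (resonant positions do not separate). *If $\Omega$ has finite volume, then (7) holds.*

*Proof.* Choose finitely many unit vectors $e$ so that every unit vector is within $1/4$ of one of them. Let $\mathcal D_e$ be the set of $q$ such that $(q,\theta)$ is resonant for some $\theta$ with $|\theta-e|\le1/4$. These sets are closed in $\Omega$, and their union is $\mathcal D$. For such a $\theta$ and for $|v-e|\le1/2$, we have $v\cdot\theta\ge1/4$. Lemma 4 therefore gives

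$$q\in\mathcal D_e,\quad|p-\lambda e|\le\frac\lambda2\quad\Longrightarrow\quad\int_0^\tau V(x(t))\,dt\ge\frac{\tau\lambda^2}{64}. \tag{9}$$

Suppose that $\mathcal D_e$ contains a compact set of positive measure. Its product with the ball $B(\lambda e,\lambda/2)$ has measure proportional to $\lambda^d$, and $H=O(\lambda^2)$ on this product. This contradicts (9) and Lemma 5. So $\mathcal D$ has measure zero.

Suppose next that $\Omega\setminus\mathcal D$ is the disjoint union of two nonempty open sets $\Omega_1$ and $\Omega_2$. Their closures in $\Omega$ cover $\Omega$. Consequently, every path in $\Omega$ from $\Omega_1$ to $\Omega_2$ meets the intersection $\Sigma$ of these closures. The set $\Sigma$ is nonempty, since $\Omega$ is connected. It is also locally compact and contained in $\mathcal D$. By Baire's theorem, there are a vector $e$, a point $y_0\in\Sigma$ and a small ball $B=B(y_0,2r)$ such that

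$$\overline B\subset\Omega,\qquad\Sigma\cap B\subset\mathcal D_e.$$

Pick $y_1\in\Omega_1$ and $y_2\in\Omega_2$ within $r/10$ of $y_0$. Pick also $y\in\Omega_1\cup\Omega_2$ within $r/10$ of $y_0+re$. After exchanging the labels if needed, $y\in\Omega_2$. Then $y=y_1+rv_0$ with $|v_0-e|\le1/5$. There is thus a compact neighborhood $\mathcal C$ of $(y_1,v_0)$ such that every $(q,v)\in\mathcal C$ satisfies

$$q\in\Omega_1,\qquad q+rv\in\Omega_2,\qquad[q,q+rv]\subset B,\qquad|v-e|\le1/4.$$

Consider the trajectory issued from $(q,\lambda v)$, with $(q,v)\in\mathcal C$. The curve $s\mapsto x(s/\lambda)$ has acceleration $O(\lambda^{-2})$ as long as it stays in $B$. It therefore converges to $q+sv$ in $C^1([0,r])$, uniformly on $\mathcal C$. For large $\lambda$, the trajectory goes from $\Omega_1$ to $\Omega_2$ inside $B$, in time $r/\lambda\le1$, with $|\dot x-\lambda e|\le\lambda/2$. On the way it meets $\Sigma\cap B\subset\mathcal D_e$. Applying (9) from the meeting time, we get

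$$\int_0^{\tau+1}V(x(t))\,dt\ge\frac{\tau\lambda^2}{64}.$$

These initial data have energy $O(\lambda^2)$ and fill a set of measure $\lambda^d|\mathcal C|$. This again contradicts Lemma 5. □

Lemma 6 and Proposition 1 give our first result.

**Theorem 1.** *Assume (H), and assume that $\Omega$ has finite volume, as is always the case on a torus. For every $\tau>0$, the HMC chain based on the exact flow converges from almost every starting point.*

**Remark 1.** Nothing is required on the shape of $\Gamma$ or on the rate at which $V$ blows up. The connectedness of $\Omega$ is necessary, because a trajectory cannot leave its component. The harmonic oscillator shows that the volume assumption cannot simply be omitted.

### 3.2. General position spaces

Set $\omega_m=m\pi/\tau$ for $m\ge1$. These are the frequencies at which a harmonic oscillator is resonant. We introduce the following condition.

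**(A)** *There are a quadratic form $F$ on $\mathbb R^d\times\mathbb R^d$, a vector field $Y\in C^1(\tilde\Omega)$, and constants $\gamma\ge0$, $\delta>0$ and $C$ such that, for all $x\in\tilde\Omega$, $\xi\in\mathbb R^d$ and $m\ge1$,*

$$V(x)\le F(x,\nabla V(x))+Y(x)\cdot\nabla V(x)+C,$$

$$\xi\cdot DY(x)\xi\le\gamma|\xi|^2,\qquad F(\xi,\omega_m^2\xi)\le\Big(\frac12-\gamma-\delta\Big)\omega_m^2|\xi|^2.$$

The form $F$ need not be positive. It controls the growth at infinity, while $Y$ controls the singularities. Examples are given in Sections 4.4 and 5.2.

**Lemma 7** (trajectories of bounded action – exact flow). *Assume (A), and fix $q,q'\in\tilde\Omega$. There is a constant $C$ such that every trajectory of energy $E$ going from $q$ to $q'$ in time $\tau$ satisfies*

$$S\ge\delta\tau E-C(1+\sqrt E).$$

*Proof.* Below, $C$ does not depend on the trajectory. Write $x=\ell+u$, where $\ell$ is affine and $u(0)=u(\tau)=0$. Then $\nabla V(x)=-\ddot u$ and $|u|+|\dot u|\le C(1+\sqrt E)$. Put $J=\int_0^\tau|\dot x|^2$, so that $\int_0^\tau|\dot u|^2=J-|q'-q|^2/\tau$.

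Let $\hat u_m\in\mathbb R^d$ be the coefficients of $u$ in the orthonormal basis $\sqrt{2/\tau}\sin(\omega_mt)$. Those of $-\ddot u$ are $\omega_m^2\hat u_m$. By Parseval's identity,

$$\int_0^\tau F(u,-\ddot u)=\sum_mF(\hat u_m,\omega_m^2\hat u_m)\le\Big(\frac12-\gamma-\delta\Big)\int_0^\tau|\dot u|^2.$$

The difference $F(x,-\ddot u)-F(u,-\ddot u)$ equals $F(\ell,0)+a(t)\cdot u+b(t)\cdot\ddot u$, with fixed affine functions $a$ and $b$. After an integration by parts, its integral is bounded by $C(1+\sqrt E)$. Finally,

$$\int_0^\tau Y(x)\cdot\nabla V(x)=-\big[Y(x)\cdot\dot x\big]_0^\tau+\int_0^\tau\dot x\cdot DY(x)\dot x\le\gamma J+C\sqrt E.$$

Altogether,

$$\int_0^\tau V(x)\le\Big(\frac12-\delta\Big)J+C(1+\sqrt E).$$

Since $S=J/2-\int V$ and $\tau E=J/2+\int V$, this yields both $S\ge\delta J-C(1+\sqrt E)$ and $\tau E\le J+C(1+\sqrt E)$. The lemma follows. □

**Theorem 2.** *Under (H) and (A), the HMC chain based on the exact flow converges from almost every starting point.*

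*Proof.* If $(q,\theta)$ were resonant, the trajectories issued from $(q,t\theta)$, $t\in\mathbb R$, would have the same end points. By (4) they would also have the same action. Their energies are unbounded, which contradicts Lemma 7. Hence $\mathcal D=\emptyset$, and Proposition 1 applies. □

## 4. THE VERLET FLOW

### 4.1. Trajectories meeting the singular set

A discrete trajectory may land on $\Gamma$, so we first estimate the size of the complement of $U$. We use the following consequence of Eilenberg's inequality [8, Thm. 2.10.25]: if $a,b\ge0$ and $E\subset\mathbb R^d\times\mathbb R^d$ satisfies $\mathcal H^{a+b}(E)=0$, then its section $E_q$ satisfies $\mathcal H^a(E_q)=0$ for $\mathcal H^b$-almost every $q$. For $s\le0$, the condition $\mathcal H^s(\Gamma)=0$ means that $\Gamma$ is empty.

**Lemma 8** (inadmissible momenta). *Let $s\in\{d-2,d-1\}$ and assume $\mathcal H^s(\Gamma)=0$. Then $\mathcal H^{s+1}(\mathbb R^d\setminus U_q)=0$ for $\mathcal H^{d-1}$-almost every $q\in\Omega$.*

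*Proof.* We may assume $\Gamma\neq\emptyset$. Solving (2) backward defines a map $(x_j,x_{j-1})\mapsto(q,p)$. It is locally Lipschitz on the open set where $x_{j-1},\dots,x_0\in\tilde\Omega$. The initial data whose trajectory first meets $\tilde\Gamma$ at step $j$ are the image under this map of a subset of $\tilde\Gamma\times\mathbb R^d$.

Covering by cubes shows that $\mathcal H^{s+d}(\tilde\Gamma\times\mathbb R^d)=0$. Taking the union over $j\le k$, we find that $(\Omega\times\mathbb R^d)\setminus U$ is $\mathcal H^{s+d}$-null. It remains to use Eilenberg's inequality with $a=s+1$ and $b=d-1$. □

We shall verify (7) through the implication

$$\mathcal H^{d-1}(\Gamma\cup\mathcal D)=0\quad\Longrightarrow\quad(7). \tag{10}$$

To see this, lift the closed set $\Gamma\cup\mathcal D$ to $\mathbb R^d$, and take two points $y\ne y'$ outside it. Its projection along $y'-y$ is a null subset of a hyperplane. Some arbitrarily small translate of the segment $[y,y']$ therefore avoids it, and so $y$ and $y'$ lie in the same component of its complement.

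### 4.2. Periodic boundary conditions

**Lemma 9** (no resonant line on a torus). *Let $\mathcal M$ be a torus. If $U_q$ contains a full line $p+\mathbb R\theta$, then $(q,\theta)$ is not resonant.*

*Proof.* For $\ell\in\Lambda$, adding $\ell/h$ to the initial momentum replaces $x_j$ by $x_j+j\ell$. This operation preserves $U_q$ and adds $k\ell$ to the end point in $\mathbb R^d$.

Since the torus is compact, there are $t_i\to+\infty$ and $\ell_i\in\Lambda$ such that $ht_i\theta-\ell_i\to0$. Then $p_i=p+t_i\theta-\ell_i/h$ tends to $p$, and

$$Q(q,p+t_i\theta)=Q(q,p_i)+k\ell_i\qquad\text{in }\mathbb R^d.$$

The right-hand side is unbounded. The continuous lift of $Q$ is thus not constant on the line, and neither is $Q$ modulo the discrete group $\Lambda$. □

**Theorem 3.** *Assume (H), that $\mathcal M$ is a torus, and that $\mathcal H^{d-2}(\Gamma)=0$. For every $h>0$ and every $k\ge1$, the HMC chain based on the Verlet flow converges from almost every starting point.*

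*Proof.* By Lemma 8, $\mathcal H^{d-1}$-almost every $q$ satisfies $\mathcal H^{d-1}(\mathbb R^d\setminus U_q)=0$. For such a $q$ and any direction $\theta$, almost every line parallel to $\theta$ lies in $U_q$. Lemma 9 shows that $q\notin\mathcal D$. We conclude by (10) and Proposition 1. □

**Remark 2.** The set of collisions between particles in three-dimensional space has dimension $d-3$. Theorems 1 and 3 therefore cover every periodic potential satisfying (H) whose singularities are collisions, including many-body potentials.

### 4.3. A sharp growth condition

The resonant frequencies of the Verlet scheme are

$$\bar\omega_m=\frac2h\sin\frac{m\pi}{2k},\qquad1\le m\le k-1.$$

The discrete counterpart of (A) is the following.

**(B)** *There are a quadratic form $F$ on $\mathbb R^d\times\mathbb R^d$ and a constant $C$ such that*

$$V(x)\le F(x,\nabla V(x))+C\qquad(x\in\tilde\Omega), \tag{11}$$

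$$F(\xi,\bar\omega_m^2\xi)<\tfrac12\bar\omega_m^2|\xi|^2\qquad(\xi\ne0,\ 1\le m\le k-1). \tag{12}$$

It is convenient to omit the potential energy of the two end points from the action, and to set

$$S^\circ=\sum_{j=0}^{k-1}\frac{|x_{j+1}-x_j|^2}{2h}-h\sum_{j=1}^{k-1}V(x_j).$$

This quantity makes sense even when an end point is singular.

**Lemma 10** (trajectories of bounded action – Verlet flow). *Assume (B) and $k\ge2$. Fix $x_0,x_k\in\mathbb R^d$ and $s\in\mathbb R$. The solutions $(x_1,\dots,x_{k-1})\in\tilde\Omega^{k-1}$ of (2) with $S^\circ\le s$ lie in a compact subset of $\tilde\Omega^{k-1}$.*

*Proof.* Write $x_j=\ell_j+u_j$, with $\ell_j$ affine in $j$ and $u_0=u_k=0$. Equation (2) becomes

$$\nabla V(x_j)=(Lu)_j:=h^{-2}(2u_j-u_{j+1}-u_{j-1}).$$

The symmetric matrix $L$ has eigenvalues $\bar\omega_m^2$. Let $\hat u_m\in\mathbb R^d$ be the coefficients of $u$ in an orthonormal eigenbasis. The first sum in $S^\circ$ is at least $\frac h2\sum_m\bar\omega_m^2|\hat u_m|^2$. By (11),

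$$\sum_{j=1}^{k-1}V(x_j)\le\sum_mF(\hat u_m,\bar\omega_m^2\hat u_m)+C(1+|u|).$$

Now (12) gives $S^\circ\ge c|u|^2-C(1+|u|)$ for some $c>0$. Thus $u$ is bounded, and so are $x_j$ and $\nabla V(x_j)=(Lu)_j$. Using (11) again, we see that $V(x_j)$ is bounded. By (H), the closure of a bounded set on which $V$ is bounded is a compact subset of $\tilde\Omega$. □

**Theorem 4.** *Assume (H), (B) and $\mathcal H^{d-1}(\Gamma)=0$. Then the HMC chain based on the Verlet flow converges from almost every starting point.*

*Proof.* Suppose that $(q,\theta)$ is resonant and that $U_q$ contains a point $p$. Let $I$ be the component of $0$ in the open set $\{t:p+t\theta\in U_q\}$. For $t\in I$, the end point $x_k\in\tilde\Omega$ is constant, and so is $S^\circ$ by (4). Since $x_1(t)=x_1(0)+ht\theta$, we must have $k\ge2$.

By Lemma 10, the points $x_1(t),\dots,x_{k-1}(t)$ remain in a compact subset of $\tilde\Omega$. In particular $I$ is bounded. Let $t$ tend to $t_*=\sup I$, and pass to the limit successively in (2). All the limit points lie in $\tilde\Omega$, so $p+t_*\theta\in U_q$. This contradicts the definition of $I$.

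Hence $\mathcal D=\{q:U_q=\emptyset\}$, and this set is $\mathcal H^{d-1}$-null by Lemma 8. We conclude by (10) and Proposition 1. □

For isotropic forms, inequality (12) cannot be weakened.

**Corollary 1.** *Let $\mathcal M=\mathbb R^d$, and fix $h>0$, $k\ge1$ and $a,b,c\in\mathbb R$. Consider the potentials satisfying (H), $\mathcal H^{d-1}(\Gamma)=0$ and, for some $C$,*

$$V\le a|x|^2+b\,x\cdot\nabla V+c|\nabla V|^2+C\quad\text{on }\Omega.$$

*The Verlet chain converges from almost every starting point for all these potentials if and only if*

$$a+b\bar\omega_m^2+c\bar\omega_m^4<\tfrac12\bar\omega_m^2\qquad\text{for }1\le m\le k-1. \tag{13}$$

*Proof.* Sufficiency is Theorem 4. If (13) fails for some $m$, the potential $V=\bar\omega_m^2|x|^2/2$ belongs to the class. For this potential, (2) reads $x_{j+1}+x_{j-1}=2\cos(m\pi/k)x_j$, which gives $x_k=(-1)^mx_0$. The chain never leaves $\{q,-q\}$. □

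### 4.4. Examples

Condition (B) holds for all $h$ and $k$ as soon as

$$\forall\varepsilon>0,\ \exists C_\varepsilon,\qquad V\le\varepsilon\big(|x|^2+|\nabla V|^2\big)+C_\varepsilon\quad\text{on }\tilde\Omega. \tag{14}$$

In the following examples, $\Omega=\mathcal M=\mathbb R^d$ and $Y=0$.

1. *Subquadratic potentials.* If $V=o(|x|^2)$, then (A) and (B) hold for all parameters, with $F(x,y)=\varepsilon|x|^2$ and $\varepsilon$ small. Unlike in [7], no growth bound or global Lipschitz bound on the force is needed.

2. *Superquadratic potentials.* Suppose that $\mu V\le x\cdot\nabla V+C$ for some $\mu>2$. This is the condition of Ambrosetti and Rabinowitz [1], which plays a similar role in critical point theory. Then (A) and (B) hold for all parameters, with $F(x,y)=x\cdot y/\mu$. This covers $|x|^4$ and $(|x|^2-1)^2$.

3. *Perturbed harmonic potentials.* Let $V=\frac12x\cdot Bx+V_1$, where $B$ is symmetric positive definite and $\nabla V_1=o(|x|)$. Take
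$$F(x,y)=\tfrac12x\cdot Bx+|x|^2-\lambda|y-Bx|^2$$
with $\lambda$ large. Then (A) holds if no $\omega_m^2$ is an eigenvalue of $B$, and (B) holds if no $\bar\omega_m^2$ is. Perturbations of this kind were studied for the Verlet scheme, with a globally Lipschitz force, in [6].

## 5. CONVERGENCE FROM EVERY STARTING POINT

### 5.1. Analytic potentials

For analytic potentials, the exceptional null set can be removed by showing that each proposal has a density. The reduction to this property is the usual one for Metropolis chains [16]. The proof also uses the classical fact that a Lagrangian manifold whose projection has constant rank is ruled by affine spaces (compare [10]); we prove what is needed.

Fix $q\in\tilde\Omega$. For the exact flow, put $\mathcal O=\mathbb R^d$, $X(p)=x(\tau)$, $v(p)=\dot x(\tau)$ and $S^\circ=S$. For the Verlet flow, put

$$\mathcal O=\{p:x_1,\dots,x_{k-1}\in\tilde\Omega\},\qquad X(p)=x_k,\qquad v(p)=\frac{x_k-x_{k-1}}h.$$

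In the second case $X(p)$ is allowed to be singular. In both cases, the first variation formula reads $dS^\circ=v\cdot dX$ on $\mathcal O$.

**Lemma 11** (nondegeneracy of the end point). *Let $V$ be real analytic on $\Omega$. Assume (A) for the exact flow, or (B) for the Verlet flow. Then the preimage under $X$ of any Lebesgue-null set is null.*

*Proof.* A single Verlet step is affine and invertible in $p$, so we assume $k\ge2$ in the discrete case. The map $X$ is analytic. It suffices to show that $\det DX$ does not vanish identically on any component of $\mathcal O$, since its zero set is then null.

Suppose that the maximal rank of $DX$ on some component is $r<d$, and that it is attained at $p_0$. By the constant rank theorem, $X$ restricts near $p_0$ to a submersion with connected fibers onto an $r$-dimensional submanifold $\mathcal N$. Since $dS^\circ=v\cdot dX$, we can write $S^\circ=\phi\circ X$ there, and the component of $v$ tangent to $\mathcal N$ is the gradient of $\phi$.

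Let $x'=X(p_0)$. It follows that $v$ maps the local fiber over $x'$ into the affine space $v(p_0)+(T_{x'}\mathcal N)^\perp$. Both have dimension $d-r$. This map is an immersion, because $p$ is recovered smoothly from $(X,v)$ by integrating backward. Its image therefore contains a neighborhood of $v(p_0)$ in the affine space.

Choose a unit vector $\theta\perp T_{x'}\mathcal N$, and integrate backward from the final data $(x',v(p_0)+t\theta)$. Let $I$ be the largest open interval of values of $t$, containing $0$, for which this is possible. For the exact flow $I=\mathbb R$. For the Verlet flow, the requirement is that $x_{k-1},\dots,x_1\in\tilde\Omega$. The initial position is analytic in $t\in I$ and equals $q$ for small $t$, so it equals $q$ throughout $I$. These trajectories have fixed end points, and hence a constant action $S^\circ$.

For the exact flow, their energies are unbounded, which contradicts Lemma 7. For the Verlet flow, Lemma 10 confines their interior points to a compact subset of $\tilde\Omega$. As in the proof of Theorem 4, $I$ can then have no finite end point. But $x_{k-1}=x'-h(v(p_0)+t\theta)$ is unbounded for $t\in\mathbb R$, a contradiction. □

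**Theorem 5.** *Assume (H), and let $V$ be real analytic on $\Omega$. The chain converges from every $q\in\Omega$ in each of the following cases:*

*(i) the flow is exact and (A) holds;*

*(ii) the flow is the Verlet flow, $\Gamma=\emptyset$ and (B) holds;*

*(iii) the flow is the Verlet flow, $\mathcal H^{d-1}(\Gamma)=0$ and (14) holds.*

*Proof.* In each case, (7) was established in the proof of Theorem 2 or Theorem 4. In cases (i) and (ii), $U_q=\mathbb R^d$. In case (iii), Lemma 11 applies with any number of steps $j\le k$. Since $\tilde\Gamma$ is null, the momenta whose trajectory first meets $\tilde\Gamma$ at step $j$ form a null set. So $U_q$ has full measure for every $q$.

Lemma 11 now shows that $K(q,\cdot)$ is the sum of $r(q)\delta_q$ and an absolutely continuous measure, where the rejection probability $r(q)$ is less than $1$. The singular mass of $K^n(q,\cdot)$ is thus $r(q)^n$. The second assertion of Proposition 1 concludes the proof. □

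### 5.2. Particles with a repulsive core

Consider $N$ particles of masses $m_i$ in a periodic box of dimension two or three, with potential energy

$$V(q)=\sum_{i<l}v_{il}(q_i-q_l)+\text{constant}.$$

Each $v_{il}$ is periodic, and has a locally Lipschitz gradient away from the lattice points. Near the origin, we assume that $v_{il}(x)-w_{il}(|x|)$ extends to a $C^1$ function, where

$$w_{il}(r)\to+\infty,\qquad\frac{w_{il}'(r)}{w_{il}(r)}\to-\infty\qquad\text{as }r\to0. \tag{15}$$

The singular set is the set of collisions, so $\mathcal H^{d-1}(\Gamma)=0$. Assumption (H) holds for a suitable value of the constant.

The vector field in the next lemma is built from the unit vectors joining nearby particles. It is a multiplier of Morawetz type. A field of the same form is used by Lu and Mattingly [13] in a Lyapunov function for Langevin dynamics.

**Lemma 12** (repulsive cores). *Under (15), condition (A) holds for every $\tau>0$, and (14) holds.*

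*Proof.* We keep the physical coordinates. Reducing the masses to one amounts to using the scalar product $\sum_im_i\xi_i\cdot\xi_i'$.

Choose an even periodic function $\rho$ on physical space, smooth away from the lattice points and equal to $|x|$ near $0$. For large $c$, the function $\rho+c|x|^2/2$ is convex. Hence, away from the lattice points,

$$(\nabla\rho(x)-\nabla\rho(y))\cdot(x-y)\ge-c|x-y|^2. \tag{16}$$

The gradient of $\sum_{i<j}m_im_j\rho(q_i-q_j)$ for the weighted scalar product is the field $G$ with components

$$G_i(q)=\sum_{j\ne i}m_j\nabla\rho(q_i-q_j).$$

It is smooth and bounded on $\tilde\Omega$. By the convexity just noted, $DG\ge-c'\,\mathrm{Id}$ for this scalar product, for some $c'>0$.

Let $r_{il}$ be the distance between particles $i$ and $l$ in the periodic box. When it is small, choose representatives with $|q_i-q_l|=r_{il}$. Applying (16) to the terms with $j\ne i,l$ gives

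$$\frac{q_i-q_l}{r_{il}}\cdot(G_i-G_l)\ge m_i+m_l-c\,r_{il}\sum_jm_j.$$

Fix $r_0$ so small that the right-hand side is at least $m_*=\min_jm_j$ when $r_{il}\le r_0$, and that all $w'_{il}$ are negative on $(0,r_0]$. The derivative of $V$ along $G$ then satisfies

$$dV(G)=\sum_{i<l}\nabla v_{il}(q_i-q_l)\cdot(G_i-G_l)\le C-m_*\sum_{i<l,\ r_{il}\le r_0}|w_{il}'(r_{il})|.$$

Let $\eta=1/(4c')$. By (15), $w_{il}\le\eta m_*|w_{il}'|+C$ on $(0,r_0]$. The field $Y=-\eta G$ therefore satisfies $V\le dV(Y)+C$ and $DY\le\frac14\mathrm{Id}$. This is (A) with $F=0$ and $\gamma=\delta=1/4$. Since $Y$ is bounded, we also have $V\le C(1+|\nabla V|)$, which implies (14). □

Combining Lemma 12 with Theorems 2, 4 and 5 gives the last result.

**Theorem 6.** *Consider a periodic particle system as above, satisfying (15). For every $\tau>0$, and for every $h>0$ and $k\ge1$, the exact and the Verlet HMC chains converge from almost every starting point. If the pair potentials are real analytic away from the lattice points, both chains converge from every collision-free configuration.*

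In three dimensions, the second assertion applies to the Lennard-Jones potential summed over all periodic images. Periodic Coulomb interactions between charges of either sign may be added. The first assertion also applies after a smooth cutoff.

## 6. CONCLUSION AND PROSPECTS

Under periodic boundary conditions, the upper bound and the global Lipschitz bound used in [4] are unnecessary. With the exact flow, (H) alone gives convergence from almost every point for all integration times. With the Verlet flow, the same holds for all parameters when $\mathcal H^{d-2}(\Gamma)=0$. In the whole space, conditions (A) and (B) cover many potentials whose force is not globally Lipschitz, and Corollary 1 identifies exactly the isotropic quadratic bounds that guarantee convergence of the Verlet scheme.

Several questions are not settled here. Our arguments give neither a rate nor a Central Limit Theorem. We obtain convergence from every starting point only for analytic potentials, whereas [7] obtains it for $C^2$ potentials when the force is globally Lipschitz and the trajectories are short. We do not know whether $\mathcal H^{d-2}(\Gamma)=0$ can be replaced by $\mathcal H^{d-1}(\Gamma)=0$ in Theorem 3 without a growth condition. Finally, (H) excludes torsion potentials, such as the one in the alkane model of [4], which stay bounded but are discontinuous at collinear configurations.
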